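# Cost Sensitive Learning without the Noise Rates: The Exact Price and Polynomial Time Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cost sensitive binary classification when labels are flipped at unknown class dependent rates and nothing is assumed about the clean distribution. Consistency is impossible in this setting, and we determine what is lost. Our first scheme competes with every classifier in a VC class up to the additive term FN·FP/min(TP, TN), computed from that classifier's clean confusion matrix. No scheme can multiply this term by a constant smaller than 1.

Our second scheme runs in polynomial time and returns a linear classifier. It needs neither separability nor a margin. In dimension $n$, its clean error is $O(n)\cdot\mathrm{OPT}+\varepsilon$ from $\tilde O(n/(\beta\varepsilon)^2)$ noisy examples, where $\beta$ is one minus the sum of the noise rates. With polynomially many examples, the same factor $O(n)$ holds for the cost sensitive risk, uniformly in the cost. These two guarantees require that neither class is too rare, except that the first has no such condition under symmetric noise.

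## 1 Introduction

We study classification with unequal misclassification costs when each training label has been flipped at random. What can be learnt depends on what is known about the flips. We distinguish three cases.

In *case 1*, the noise rates are known. Example: survey answers that were deliberately randomized for privacy. The loss can then be corrected.

In *case 2*, the rates are unknown, but each class has a region in which it occurs alone. Example: crowd labelled images, some of which are unambiguous. The rates can be estimated in these regions.

In *case 3*, the rates are unknown and no such regions are promised. Example: diagnosis from a few weak symptoms. Label noise then cannot be told apart from overlap between the classes.

Tripathi and Hemachandra [26] studied case 3 for linear classifiers and symmetric noise. They asked whether a learner that does not know the noise rate must always give up a guarantee of consistency. They also asked how to handle class conditional noise with unknown rates. We address both questions.

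**Contributions**

- Determine the price of not knowing the rates, with the sharp constant (Theorems 1 and 2). It is proportional to the *product* of the comparison classifier's two error probabilities.
- Give a polynomial time scheme that returns a linear classifier within a factor $O(n)$ of the best one, on non-separable data with unknown noise rates. Its sample size is nearly linear in $n$ (Theorem 3(a)).
- Obtain the factor $O(n)$ for every cost, with a constant that does not depend on the cost (Theorem 3(b)).
- Show that the robustness claim of [26, Theorem 1] does not hold (Example 1).

*Remark 1.* The price is of second order. Suppose the classes are balanced and some classifier has false positive and false negative probabilities of $0.025$ each. Then the price is about $0.0013$, for every cost and every pair of noise rates.

*Remark 2.* Up to logarithmic factors, $n$ is the best polynomial time approximation factor known to us even for *clean* labels. It goes back to Kearns and Li [20]. Their method looks for a subsample free of wrong labels, which is not available at a constant noise rate.

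**Related work.** Natarajan et al. [23] treat cost sensitive learning with known rates. Consistency with unknown rates has been proved under identifiability conditions such as mutual irreducibility [25, 22, 24], and for realizable data [13]. Our first scheme uses the rate estimator of [1, 25]. What is new is a sharp guarantee when that estimator converges to the wrong value.

Convex potentials fail under label noise even on separable data [21]. Other polynomial time methods succeed on separable data without a margin [2, 6, 5, 11], with sample sizes of higher polynomial degree in $n$. With a margin $\gamma$, about $1/(\gamma\varepsilon)^2$ examples suffice [3, 12]. A margin free bound of about $n/\varepsilon^2$ is asked for in [3], for the more general Massart noise. Efficient statistical query algorithms need the quadratic dependence on $1/\varepsilon$ [10]. Theorem 3 does not assume that any linear classifier is Bayes optimal.

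Our second scheme borrows several ideas:

- cutting planes and inverse margin weights [5, 3, 12];
- control of outliers and leverage scores [14, 8];
- reuse of data through randomized tests of a public model [18, 15], with each example charged separately [19, 16, 7].

The last step in the proof of Lemma 1 is in the style of Stein's method [4].

**Organization.** Section 1.1 collects some tools. Section 2 has the negative results. Sections 3 and 4 present the two schemes, and Section 5 discusses what remains open. Proofs are in the Supplementary Material.

**Notations.** The clean distribution $D$ is on $\mathbb R^n\times\{-1,1\}$, with $\eta(x)=P(Y=1\mid x)$, $\pi=P(Y=1)$ and $\pi_0=\min(\pi,1-\pi)$. The observed label $\tilde Y$ is obtained by flipping $Y=\pm1$ independently with probability $\rho_\pm$. We assume $\beta:=1-\rho_+-\rho_->0$. The noise is symmetric if $\rho_+=\rho_-$.

For a classifier $h$, the symbols TP, TN, FP and FN denote joint probabilities under $D$. For example, $\mathrm{FN}(h)=P(Y=1,h=-1)$. For a cost $\alpha\in(0,1)$, let
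$$R_\alpha(h)=(1-\alpha)\mathrm{FN}(h)+\alpha\,\mathrm{FP}(h),\qquad \mathrm{err}(h)=\mathrm{FN}(h)+\mathrm{FP}(h).$$
Their infima over linear classifiers are $\mathrm{OPT}_\alpha$ and $\mathrm{OPT}$. Unmarked norms are Euclidean or spectral. The symbols $C,C_0,C_1$ denote absolute constants.

### 1.1 Some relevant background

**Corrected labels.** For guesses $\rho'_\pm$ of the rates, put $\beta'=1-\rho'_+-\rho'_-$ and, as in [23],
$$z=(\tilde y+\rho'_+-\rho'_-)/\beta'. \tag{1}$$
The two possible values of $z$ differ by $2/\beta'$, and $|E[z\mid x,y]-y|=2|\rho_y-\rho'_y|/\beta'$.

**Finite precision.** In the computational results, features are integers of absolute value at most $2^B$, with $B\ge1$. We append a coordinate equal to 1, put $d=n+1$, and call the resulting finite set $\mathcal X$.

Every linear classifier agrees on $\mathcal X$ with $\mathrm{sign}(w^*\cdot x)$ for a unit vector $w^*$ satisfying
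$$|w^*\cdot x|\ge\gamma\|x\|\ \text{ on }\mathcal X,\qquad \gamma:=(d2^B)^{-(d+1)}. \tag{2}$$
Indeed, after a small shift of the bias, the system $h(x)\,w\cdot x\ge1$ is feasible. By Cramer's rule it has a solution with entries bounded by $(d2^B)^d$.

**Cutting planes.** We use the ellipsoid method in the following form.

**Fact 1.** *Let $r_0\in(0,1)$ be rational. There is a deterministic polynomial time procedure that repeatedly proposes a vector $w$ and receives an answer $g$ with $g\cdot w<0$. It halts after at most $N_0=\mathrm{poly}(d,\log(1/r_0))$ proposals. Each proposal has polynomial bit length, has $\|w\|\le1$, and has $w\cdot x\neq0$ on $\mathcal X$. If all proposals are answered, then no unit vector $w^*$ satisfies $g\cdot w^*\ge2r_0\|g\|$ for all the answers $g$.*

This follows from the central cut method [17, Theorem 3.2.1], which produces an ellipsoid of any prescribed small volume containing all points of the starting ball that survive the cuts. Perturb each centre $c$ by $(t,t^2,\dots,t^d)$, with $t$ exponentially small, and rescale it to obtain $w$. An answer then has $g\cdot c\le r_0\|g\|$. So the ball of radius $r_0$ around such a $w^*$ would survive every cut, which is impossible.

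## 2 Cost sensitive learning without the noise rates cannot be consistent

**Example 1.** Let the feature be identically 0 and let $\alpha=0.25$. The problem with $\eta=0.2$ and symmetric noise rate $0.3$ has corrupted in-class probability $0.38$. So does the noiseless problem with $\eta=0.38$. Their Bayes decisions are opposite, so no scheme is consistent for both.

The first problem also contradicts [26, Theorem 1]. That theorem asserts that regularized linear minimizers of the weighted uneven margin squared loss have the same clean risk with and without noise. With margin parameter $\gamma_0$ and penalty $\lambda$, the minimizer here is the constant
$$\frac{\eta-\alpha}{(1-\alpha)\eta+\gamma_0\alpha(1-\eta)+\lambda}.$$
Noise changes its sign, and its clean risk changes from $0.15$ to $0.2$. The proof in [26] lets a flipped example keep the weight of its original class. We do not use any result of [26].

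The following quantity measures how much must be lost.

**Definition 1 (Price).** Let $T(h)=\min\{\mathrm{TP}(h),\mathrm{TN}(h)\}$. If $T(h)>0$, the price of $h$ is
$$\Pi(h)=\frac{\mathrm{FN}(h)\,\mathrm{FP}(h)}{T(h)}.$$

**Theorem 1.** *Let $\alpha\in(0,1)$ and $c\in[0,1)$. There are $\Delta_0>0$ and two problems on three points of $\mathbb R$ with the same corrupted distribution, such that every classifier $h$ satisfies*
$$R_\alpha(h)\ge R_\alpha(h^*)+c\,\Pi(h^*)+\Delta_0$$
*in at least one of them. Here $h^*$ is the Bayes classifier of that problem, and it is linear.*

Thus, at every sample size, every learner suffers this excess with probability at least $1/2$ on one of the two problems. The proof is in Section A.1.

## 3 A selection scheme that pays exactly this price

Let $\mathcal F$ be a class of classifiers. On $m$ corrupted examples, let $\hat N(h)$, $\hat F_-(h)$ and $\hat F_+(h)$ be the frequencies of the events $\{h=-1\}$, $\{h=-1,\tilde Y=1\}$ and $\{h=1,\tilde Y=-1\}$.

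Call the sample *$\zeta$-accurate* if, for all $h\in\mathcal F$, these frequencies are within $\zeta$ of the corresponding probabilities. If $\mathcal F$ has VC dimension $V$, this holds with probability $1-\delta$ for $\zeta=C\sqrt{(V+\ln(1/\delta))/m}$ [9].

The scheme attributes to noise as much as the class $\mathcal F$ allows.

> **Algorithm 1.** Input: $\mathcal F$, $\alpha$, $\zeta$ and a corrupted sample.
>
> 1. Let $\hat\rho_-$ be the largest number in $[0,1]$ with $\hat\rho_-\hat N(h)\le\hat F_-(h)+2\zeta$ for all $h\in\mathcal F$.
> 2. Let $\hat\rho_+$ be the largest number in $[0,1]$ with $\hat\rho_+(1-\hat N(h))\le\hat F_+(h)+2\zeta$ for all $h\in\mathcal F$.
> 3. Return a minimizer $\hat h\in\mathcal F$ of $S=(1-\alpha)(\hat F_--\hat\rho_-\hat N)+\alpha(\hat F_+-\hat\rho_+(1-\hat N))$.

**Theorem 2.** *Let $D$, $\alpha$ and the noise rates be arbitrary, and let the sample be $\zeta$-accurate. Then every $h\in\mathcal F$ with $T(h)>0$ satisfies*
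$$R_\alpha(\hat h)\le R_\alpha(h)+\Pi(h)+\frac{8\zeta}{\beta\,T(h)}. \tag{3}$$
*If moreover $T(h)\ge\max\{\mathrm{err}(h),8\zeta/\beta\}$, then*
$$R_\alpha(\hat h)\le3R_\alpha(h)+16\zeta/\beta. \tag{4}$$

The proof is in Section A.2. By Theorem 1, the coefficient of $\Pi(h)$ in (3) cannot be lowered.

Since $R_\alpha\ge\min(\mathrm{FN},\mathrm{FP})$, we have
$$\Pi(h)\le R_\alpha(h)\,\mathrm{err}(h)/T(h). \tag{5}$$
So as $m$ grows, the scheme comes within a factor $1+\mathrm{err}(h)/T(h)$ of $h$, however extreme the cost. It is consistent over $\mathcal F$ whenever a best classifier has $T(h)>0$ and makes only one kind of error.

## 4 A polynomial time scheme for linear classifiers

We do not know how to run Algorithm 1 efficiently over all linear classifiers. Instead we build a short list containing a good one, and select from the list.

**Theorem 3.** *Let $D$ be any distribution on $\mathcal X\times\{-1,1\}$, let the noise rates be unknown, and let $\delta\le1/2$.*

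*(a) There is an algorithm that takes $2m$ corrupted examples, runs in time $\mathrm{poly}(m,n,B,\log(1/\delta))$, and returns a linear classifier $\hat h$. With probability at least $1-\delta$,*
$$\mathrm{err}(\hat h)\le E:=C\left(n\,\mathrm{OPT}+\frac1\beta\sqrt{\frac{n\ln^5(mnB/\delta)}{m}}\right),$$
*provided $E\le\pi_0$. If the noise is known to be symmetric, the proviso is not needed.*

*(b) There is an algorithm that is given $\alpha$, $\varepsilon$ and a lower bound $\beta_0$ on $\beta$, uses $\mathrm{poly}(n,B,1/\varepsilon,1/\beta_0,\log(1/\delta))$ time and examples, and returns a linear classifier $\hat h$. With probability at least $1-\delta$,*
$$R_\alpha(\hat h)\le E_\alpha:=C(n\,\mathrm{OPT}_\alpha+\varepsilon),$$
*provided $E_\alpha\le\min(\alpha,1-\alpha)\,\pi_0$.*

The proofs are in Sections A.5 and A.6.

Some proviso is necessary in (b). With a constant feature, $\eta=0$ under noise rate $0.4$ looks the same as $\eta=0.4$ without noise. A learner that solves the first problem is off by a factor of order $1/\alpha$ on the second.

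### 4.1 A linear classifier from one corrupted sample and its performance

The ellipsoid method makes too many proposals for us to spend fresh examples on each of them. We therefore keep a model $p\in\mathbb R^m$ of the clean labels and compute every answer from this model.

The corrected labels $z$ are read only through randomized tests of the model. When a test raises an alarm, we update the model and charge each example for its part in that test. The charge bounds how far the example's noise can have influenced the run. Examples with large charges get more slack in later answers.

The inputs are $x_1,\dots,x_m\in\mathcal X$, rational $z\in\mathbb R^m$ and $R\ge1$, an integer $k\ge1$, and $\delta$. Let $\Lambda=\lceil C_0\ln(mdB/\delta)\rceil$ with $C_0$ large. Let $\epsilon$ be the smallest power of 2 that is at least $R\Lambda^2\sqrt{d/m}$, and set
$$\tau=\frac1{48\Lambda},\quad K=96R^2\Lambda^3,\quad a=\min\Big\{\frac{\epsilon}{2^{19}R^2\Lambda^4},\frac1{100k}\Big\},\quad \sqrt\nu=\frac{a\epsilon\gamma}{m(R+4)}.$$

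> **Algorithm 2.** Start with $\theta=c=0\in\mathbb R^m$. Run the procedure of Fact 1 with $r_0=\epsilon\gamma/8$. For each proposal $w$, put $s_j=\mathrm{sign}(w\cdot x_j)$ and do the following.
>
> 1. *Model.* For each $j$ compute
> $$t_j=\frac{\theta_j}{1+|\theta_j|},\qquad p_j=t_j+\epsilon^2\theta_j,\qquad \ell_j=1-s_jt_j,$$
> $$b_j=K\sqrt{c_j+a^2},\qquad e_j=\epsilon+\epsilon^2|\theta_j|+b_j.$$
> Let $A=\{j:e_j\le1/8\}$. For $j\in A$, let $\kappa_j$ be the largest power of 2 not exceeding $\ell_j/4+4e_j$.
> 2. *Weights.* Start with $u_j=x_j/|w\cdot x_j|$ for $j\in A$. Write $\Sigma=\nu I+\sum_{j\in A}\kappa_ju_ju_j^\top$ and $H_{ij}=u_i^\top\Sigma^{-1}u_j$. While some $H_{jj}>a$, halve $u_j$ and recompute.
> 3. *Tests.* For each value $\kappa$ among the $\kappa_j$, form the following vectors $q$, supported on $\{j\in A:\kappa_j=\kappa\}$. For each $i\in A$, take $q_j=H_{ij}$ and its negative. Also take $q_j=-s_j/(a^{-1}+\sum_{i\in A}\kappa_i)$. Test them in a fixed order. The test of $q$ raises an alarm with probability
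> $$\big[1+\exp\big(2\Lambda-\Lambda\,q\cdot(z-p)/\tau\big)\big]^{-1}.$$
> 4. *Update.* At the first alarm, add $\frac{\tau}{257\kappa a}\,q$ to $\theta$, add $q_j^2$ to each $c_j$, and go back to line 1.
> 5. *Answer.* If there was no alarm, let $g=\sum_{j\in A}(t_j-(1-\kappa_j)s_j)u_j$. If $g\cdot w\ge0$, or if every $u_j$ was halved, return $w$. Otherwise answer the proposal with $g$.
>
> Return an arbitrary linear classifier if $\epsilon>1/8$, if $2m\Lambda$ alarms occur, or if the proposals run out.

The next lemma is what allows the sample to be reused. Its proof is in Section A.3.

**Lemma 1.** *Let $z_1,\dots,z_m$ be independent, each with at most two possible values, at distance at most $R$. Put $\xi=z-Ez$. Consider $L\ge1$ tests with outcomes $I_t\in\{0,1\}$. Suppose that $(q_t,o_t)$ is determined by the earlier outcomes, that $\|q_t\|_\infty\le a$, and that*
$$P(I_t=1\mid z,I_1,\dots,I_{t-1})=\big[1+e^{-M(q_t\cdot z-o_t)}\big]^{-1},\qquad 0<MRa\le1.$$
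*Let $\Lambda\ge2$, $c_j=\sum_tI_tq_{tj}^2$ and $b_j=2R^2M\Lambda\sqrt{c_j+a^2}$. If $v\in\mathbb R^m$ is determined by the outcomes, then with probability at least $1-6m^2Le^{-\Lambda}$,*
$$v\cdot\xi\le\sum_j|v_j|b_j+R\Lambda\|v\|. \tag{6}$$

**Proposition 1.** *Fix $x_1,\dots,x_m\in\mathcal X$ and labels $y_j\in\{-1,1\}$ on which some linear classifier makes at most $k$ errors. Let $z$ be as in Lemma 1, with $|Ez_j-y_j|\le R/m$. With probability at least $1-\delta$, Algorithm 2 returns a linear classifier that makes at most*
$$C\big(dk+R\sqrt{dm\Lambda^5}\big)$$
*errors on the labels $y_j$. Its running time is polynomial on every input.*

The proof is in Section A.4.

## 5 Discussion

Not knowing the noise rates does cost consistency. The loss is at most $\mathrm{FN}\cdot\mathrm{FP}/\min(\mathrm{TP},\mathrm{TN})$, and under class conditional noise the constant in this bound is sharp. For linear classifiers, and under the provisos of Theorem 3, unknown noise also leaves the known polynomial time approximation factor essentially unchanged.

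Our polynomial time scheme tries a grid of rates internally. Theorem 2 is what justifies choosing among the results without clean labels. The results are theoretical. We have run no experiments and have not optimized the constants.

Three questions remain.

- Can the cost independent factor of Theorem 3(b) be reached with the sample size of Theorem 3(a)?
- What is the sharp price when the noise is known to be symmetric?
- Can the factor $n$ be improved by a power of $n$? To our knowledge this is open even without noise.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Put masses $1/4,1/4,1/2$ on the points $1,2,3$. Let $u=\alpha/2$, $\alpha'=\alpha-(1-c)u(1-\alpha)/2$ and $\Delta_0=(\alpha-\alpha')/4$.

The first problem has $\eta=(0,\alpha',1)$, $\rho_-=u$ and $\rho_+=0$. The second has $\eta=(u,\ u+(1-u)\alpha',\ 1)$ and no noise. Their corrupted distributions coincide. Recall that a wrong decision at $x$ adds $P(x)\,|\eta(x)-\alpha|$ to the Bayes risk.

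In the first problem $h^*=(-,-,+)$. It has no false positives, so $\Pi(h^*)=0$. Any $h$ with $h(2)=1$ has excess risk at least $\Delta_0$.

In the second problem $\eta(2)-\alpha=u(1-\alpha')-(\alpha-\alpha')>0$, so $h^*=(-,+,+)$. Its confusion matrix is
$$\mathrm{FN}=\tfrac u4,\qquad\mathrm{TN}=\tfrac{1-u}4,\qquad\mathrm{FP}=\tfrac{(1-u)(1-\alpha')}4,\qquad\mathrm{TP}\ge\tfrac12 .$$
Hence $\Pi(h^*)=u(1-\alpha')/4$, and $(1-c)\Pi(h^*)\ge2\Delta_0$. Any $h$ with $h(2)=-1$ has excess risk at least $\Pi(h^*)-\Delta_0\ge c\,\Pi(h^*)+\Delta_0$. ∎

### A.2 Proof of Theorem 2

Write $\zeta'=\zeta/\beta$ and $N(h)=P(h=-1)$. For every classifier,
$$P(h=-1,\tilde Y=1)=\rho_-N+\beta\,\mathrm{FN},\qquad P(h=1,\tilde Y=-1)=\rho_+(1-N)+\beta\,\mathrm{FP}.$$
By $\zeta$-accuracy, the true rates satisfy the constraints in lines 1 and 2. Hence $u_\pm:=(\hat\rho_\pm-\rho_\pm)/\beta\ge0$. The same constraints give, on all of $\mathcal F$,
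$$u_-N\le\mathrm{FN}+4\zeta',\qquad u_+(1-N)\le\mathrm{FP}+4\zeta'. \tag{7}$$
Also, $S/\beta$ is within $2\zeta'$ of $R_\alpha-(1-\alpha)u_-N-\alpha u_+(1-N)$.

Fix $h$. From now on, symbols without an argument refer to $h$. Let $\Delta=R_\alpha(\hat h)-R_\alpha(h)$, which we may assume is positive. Since $S(\hat h)\le S(h)$,
$$\Delta\le\big((1-\alpha)u_--\alpha u_+\big)\big(N(\hat h)-N\big)+4\zeta'.$$
By exchanging the two classes if necessary, assume $N(\hat h)\ge N$. Every classifier has $N=1-\pi+\mathrm{FN}-\mathrm{FP}$. Therefore
$$(1-\alpha)(N(\hat h)-N)\le R_\alpha(\hat h)+(1-\alpha)(\mathrm{FP}-\mathrm{FN})=\Delta+\mathrm{FP}.$$
Thus $\Delta\le u_-(\Delta+\mathrm{FP})+4\zeta'$. Multiply by $N=\mathrm{FN}+\mathrm{TN}$, use (7), and cancel $\Delta\cdot\mathrm{FN}$:
$$\Delta\cdot\mathrm{TN}\le\mathrm{FN}\cdot\mathrm{FP}+4\zeta'(\Delta+\mathrm{err}+\mathrm{TN}).$$
Since $\Delta\le1$ and $\mathrm{err}+\mathrm{TN}\le1$, this gives (3).

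If $T(h)\ge\max\{\mathrm{err},8\zeta'\}$, the same inequality gives $\Delta\le\Pi(h)+\Delta/2+8\zeta'$. In that case $\Pi(h)\le R_\alpha(h)$ by (5), and (4) follows. ∎

### A.3 Proof of Lemma 1

**The influence of one label.** Fix $j$ and condition on $z$. Let $z'$ be $z$ with coordinate $j$ replaced by its other value, and take $z'=z$ if there is none. Let $\phi_t$ be the alarm probability of test $t$. Put $\delta_t=Mq_t\cdot(z'-z)$, so that $|\delta_t|\le\bar\delta:=MRa\le1$.

The log likelihood ratio of the outcomes under $z'$ and $z$ is
$$\mathcal L_j=\sum_t\big[I_t\delta_t-\ln(1-\phi_t+\phi_te^{\delta_t})\big].$$
For $|x|\le1$ we have
$$\phi x\le\ln(1-\phi+\phi e^x)\le\phi x+\phi x^2. \tag{8}$$
Hence $|\mathcal L_j|\le|X|+V$, where $X=\sum_t\delta_t(I_t-\phi_t)$ and $V=\sum_t\phi_t\delta_t^2$.

Put $\sigma=MR\sqrt{c_j+a^2}$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the partial sums in $\exp\sum_t(\phi_t/2-I_t)\delta_t^2/\bar\delta^2$ define a supermartingale. So, except with probability $e^{-\Lambda}$,
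$$V\le2\sum_tI_t\delta_t^2+2\Lambda\bar\delta^2\le2\Lambda\sigma^2 .$$

By (8), $E\exp(\pm\lambda X-\lambda^2V)\le1$ for $0<\lambda\le1/\bar\delta$. So, except with probability $2(L+1)e^{-\Lambda}$, we have $|X|\le\lambda V+\Lambda/\lambda$ for all $\lambda=2^{-i}/\bar\delta$ with $0\le i\le L$. As $1\le\sigma/\bar\delta\le\sqrt{L+1}$, one of these values has $1/\lambda\in[\sigma,2\sigma]$. It gives
$$|\mathcal L_j|\le4\Lambda\sigma+2\Lambda\sigma^2.$$

Let $\mathcal G_j$ be generated by the outcomes and by all $z_i$ with $i\ne j$. By independence, conditioning on $\mathcal G_j$ shifts the log odds of $z_j$ by $\pm\mathcal L_j$. The logistic function is $1/4$-Lipschitz, so
$$|E[\xi_j\mid\mathcal G_j]|\le R\min(1,|\mathcal L_j|/4)\le2R\Lambda\sigma=b_j .$$
This holds for all $j$ outside an event of probability $P_0\le m(2L+3)e^{-\Lambda}$.

**Concentration.** Let $u=v/(R\|v\|)$, with $u=0$ if $v=0$. Put
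$$Q=u\cdot\xi-\sum_j|u_j|b_j,\qquad F=e^{\min(Q,\Lambda)},\qquad d_j=R|u_j|,$$
so that $\sum_jd_j^2\le1$.

Given $\mathcal G_j$, the variable $u_j\xi_j$ has at most two values, at distance at most $d_j\le1$. The corresponding values of $F$ have ratio at most $e^{d_j}$. Hence
$$\mathrm{Cov}(u_j\xi_j,F\mid\mathcal G_j)\le\tfrac14d_j(e^{d_j}-1)E[F\mid\mathcal G_j]\le d_j^2\,E[F\mid\mathcal G_j].$$
Taking expectations and summing over $j$ gives
$$E[(Q-1)F]\le E\Big[F\sum_j\big(u_jE[\xi_j\mid\mathcal G_j]-|u_j|b_j\big)\Big]\le e^\Lambda\sqrt m\,P_0 .$$
The last step holds because the inner sum is always at most $\sqrt m$, and is nonpositive outside the exceptional event.

Pointwise, $(Q-1)F\ge e^\Lambda\mathbf 1[Q\ge\Lambda]-1$. Therefore
$$P(Q\ge\Lambda)\le e^{-\Lambda}+\sqrt m\,P_0\le6m^2Le^{-\Lambda}.\qquad∎$$

### A.4 Proof of Proposition 1

If $\epsilon>1/8$, the claimed bound exceeds $m$. So assume $\epsilon\le1/8$. The parameters satisfy
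$$R/m\le\epsilon,\qquad\epsilon^2m\ge dR^2\Lambda^4,\qquad\Lambda\ge5+\log_2(1/\epsilon),\qquad Ka/\tau\le\epsilon/100.$$
For $j\in A$,
$$\ell_j/8+2e_j<\kappa_j\le\ell_j/4+4e_j\le1. \tag{9}$$
In particular $\kappa_j>2\epsilon$, so the $\kappa_j$ take at most $\Lambda$ values.

Write $\mu=Ez$, $\xi=z-\mu$ and $r=z-p$. Fix a unit vector $w^*$ that satisfies (2) and makes at most $k$ errors.

**Step 1: weights and running time.** Halving a vector can only decrease $\Sigma$. So halving $u_j$ divides $H_{jj}$ by at most 4 and does not decrease any other $H_{ii}$. Every halved $j$ therefore ends with $H_{jj}>a/4$. Since $\sum_j\kappa_jH_{jj}\le d$,
$$\sum_{j\text{ halved}}\kappa_j\le4d/a. \tag{10}$$

At the end of line 2, we have $|H_{ij}|\le a$ by Cauchy–Schwarz, and $\sum_j\kappa_jH_{ij}^2\le H_{ii}\le a$. Thus the test vectors built from $H$ satisfy
$$\|q\|_\infty\le a,\qquad\kappa\|q\|^2\le a. \tag{11}$$
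The test vector built from $s$ also satisfies (11), because $x/(a^{-1}+x)^2\le a$ for $x\ge0$.

A vector is halved only while $\|u_j\|^2>a\nu$, so line 2 takes polynomially many steps. The $\kappa_j$ are powers of 2, so the bit length of a test vector is bounded by a fixed polynomial. The vectors $\theta$ and $c$ are sums of at most $2m\Lambda$ terms of polynomial bit length. Comparisons involving $b_j$ can be decided by squaring. The alarm coins can be simulated with exponentially small error. Hence the running time is polynomial.

**Step 2: a good event.** There are at most $L=(N_0+2m\Lambda)(2m+1)\Lambda$ tests. The algorithm reads $z$ only through them. So its whole state is determined by their outcomes, and Lemma 1 applies with $M=\Lambda/\tau$. If the run ends early, we pad it with tests of $q=0$.

Let $v_j=w^*\cdot u_j$ for $j\in A$ and $v_j=0$ otherwise. Let $s_A$ equal $s$ on $A$ and 0 elsewhere. For large $C_0$, a union bound shows that the following hold with probability at least $1-\delta$.

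- Every test with an alarm has $q\cdot r\ge\tau$, and every test without one has $q\cdot r\le3\tau$. Each test violates this with probability at most $e^{-\Lambda}$.
- After every test, (6) holds for the current vectors $\theta$, $\pm v$ and $\pm s_A$.

We work on this event. Since $t-y=(t-p)-r+\xi+(\mu-y)$, both $f=v$ and $f=s_A$ satisfy
$$|f\cdot(t-y)+f\cdot r|\le\sum_j|f_j|e_j+R\Lambda\|f\| \tag{12}$$
whenever line 5 is reached.

**Step 3: the charges stay small.** Let
$$\Psi(x)=|x|-\ln(1+|x|)+\epsilon^2x^2/2,\qquad U(\theta)=\sum_j\big(\Psi(\theta_j)-\mu_j\theta_j\big).$$
Then $\nabla U=p-\mu=\xi-r$ and $\Psi''(x)=(1+|x|)^{-2}+\epsilon^2$. Using $|\mu_j|\le1+\epsilon$ and $\ln(1+|x|)\le\ln(1/\epsilon)+\epsilon|x|$, we get
$$U(\theta)\ge\epsilon^2\|\theta\|^2/4-m\big(4+\ln(1/\epsilon)\big). \tag{13}$$

Consider an update, and write $\lambda=\tau/(257\kappa a)$. On the support of $q$, (9) gives $(1+|\theta_j|)^{-1}=1-|t_j|\le\ell_j<8\kappa$. Also $\lambda|q_j|\le1/(16\kappa)$. So $\Psi''\le257\kappa^2$ in these coordinates throughout the update. By Taylor's theorem and (11),
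$$U(\theta+\lambda q)-U(\theta)\le\lambda q\cdot\xi-\lambda\tau+\tfrac{257}2\lambda^2\kappa a=\lambda q\cdot\xi-\lambda\tau/2 .$$
Let $G$ be the sum of $\lambda\tau/2$ over the updates so far. Summing gives
$$U(\theta)\le\theta\cdot\xi-G. \tag{14}$$

Each update adds $\|q\|^2\le a/\kappa=514(a/\tau)^2\cdot\lambda\tau/2$ to $\sum_jc_j$. Hence
$$\|b\|^2\le(Ka/\tau)^2(514G+m)\le\epsilon^2(G+m)/16 .$$
By (6),
$$\theta\cdot\xi\le\|\theta\|(\|b\|+R\Lambda)\le\frac{\epsilon^2\|\theta\|^2}8+\frac{4\|b\|^2+4R^2\Lambda^2}{\epsilon^2}\le\frac{\epsilon^2\|\theta\|^2}8+\frac G4+m .$$
Together with (13) and (14), this yields $\epsilon^2\|\theta\|^2/8+3G/4\le m\Lambda$.

Each update adds at least $\tau^2/(514a)\ge1$ to $G$, so the limit of $2m\Lambda$ alarms is never reached. Moreover, at all times,
$$\sum_je_j\le\epsilon m+\sqrt m\,(\epsilon^2\|\theta\|+\|b\|)\le5\epsilon m\sqrt\Lambda. \tag{15}$$

**Step 4: every answer keeps $w^*$.** Suppose line 5 answers with $g$. Put $W=\sum_j\kappa_j|v_j|$. Some $u_j$ was not halved, and it has norm at least 1. So $W\ge\epsilon\gamma$ by (2).

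For $j\in A$,
$$v_j=w^{*\top}\Sigma\,\Sigma^{-1}u_j=\sum_i\kappa_iv_iH_{ij}+\nu\,w^{*\top}\Sigma^{-1}u_j. \tag{16}$$
The last term has absolute value at most $\sqrt{\nu a}\le aW/(m(R+4))$. Hence $|v_j|\le2aW$. Since $\|v\|_1\le W/(2\epsilon)$, it follows that
$$R\Lambda\|v\|\le R\Lambda W\sqrt{a/\epsilon}\le W/100.$$

No test in the last pass raised an alarm. Summing over the values of $\kappa$ gives $|\sum_jH_{ij}r_j|\le3\tau\Lambda=1/16$ for every $i\in A$. Also $|r_j|\le R+4$ on $A$. So (16) gives $|v\cdot r|\le W/16+aW$. By (9) and (12),
$$|v\cdot(t-y)|\le\big(\tfrac1{16}+a+\tfrac12+\tfrac1{100}\big)W\le0.6\,W .$$

The quantity $v_j(y_j-(1-\kappa_j)s_j)$ is at least $\kappa_j|v_j|$ if $w^*$ classifies example $j$ correctly. Otherwise it is at least $\kappa_j|v_j|-2|v_j|$. Therefore
$$g\cdot w^*=\sum_{j\in A}v_j\big(y_j-(1-\kappa_j)s_j\big)+v\cdot(t-y)\ge W-4kaW-0.6\,W\ge W/4 .$$

By (2), $\|g\|\le2\sum_j\|u_j\|\le2\|v\|_1/\gamma\le W/(\epsilon\gamma)$. Thus $g\cdot w^*\ge2r_0\|g\|$. By Fact 1 the proposals cannot run out, so line 5 returns some $w$.

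**Step 5: the returned classifier is accurate.** We have
$$g\cdot w=\sum_{j\in A}|w\cdot u_j|\,(\kappa_j-\ell_j).$$
Here $|w\cdot u_j|\le1$, with equality if $u_j$ was not halved. By (9), $\kappa_j-\ell_j\le4e_j-3\ell_j/4$. So under either stopping condition, the sum of $\ell_j$ over the unhalved $j$ is at most $\frac{16}3\sum_je_j$. By (9) and (10),
$$\sum_{j\in A}\ell_j\le\tfrac{16}3\sum_je_j+32d/a. \tag{17}$$

Twice the number of errors on $A$ equals $\sum_{j\in A}\ell_j+s_A\cdot(t-y)$. The tests built from $s$ raised no alarm, so
$$-s_A\cdot r\le\tfrac1{16}\Big(a^{-1}+\sum_{j\in A}\kappa_j\Big).$$
At most $8\sum_je_j$ indices lie outside $A$. Combining these facts with (9), (12) and (17), the total number of errors is
$$O\Big(\sum_je_j+d/a+R\Lambda\sqrt m\Big).$$
Finally use (15), the bound $d/a\le100dk+2^{19}\epsilon m$, and $\epsilon\le2R\Lambda^2\sqrt{d/m}$. ∎

### A.5 Proof of Theorem 3(a)

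Replace $\delta$ by $\delta/4$. Run Algorithm 2 on the first $m$ examples for every $k\in\{1,\dots,m\}$ and every pair $\rho'_\pm$ of nonnegative multiples of $1/m$ with $\beta'>0$. Use the labels (1) and $R=2/\beta'$. This gives a list $\mathcal F$ of at most $m^3$ linear classifiers.

By a Chernoff bound, with probability $1-\delta$ an optimal linear classifier makes at most $2m\,\mathrm{OPT}+\ln(1/\delta)$ errors on the clean labels of this sample.

Condition on the clean sample. Consider the run whose $k$ is that number of errors, or 1 if there are none, and whose $\rho'_\pm$ are the true rates rounded down. In this run $R\le2/\beta$ and $|Ez_j-y_j|\le R/m$, so Proposition 1 applies.

With probability $1-\delta$, the clean empirical error of every linear classifier is within $C\sqrt{(d+\ln(1/\delta))/m}$ of its true error [9]. Hence some $h\in\mathcal F$ has
$$\mathrm{err}(h)\le E_1:=C_1\Big(d\,\mathrm{OPT}+\beta^{-1}\sqrt{d\Lambda^5/m}\Big).$$

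By Hoeffding's inequality, with probability $1-\delta$ the other $m$ examples are $\zeta$-accurate for $\mathcal F$ with $\zeta=\sqrt{\Lambda/m}$. We may take $C_1\ge8$, so that $E_1\ge8\zeta/\beta$. Choose the constant in the theorem so that $E\ge7E_1$.

If $E\le\pi_0$, then $T(h)\ge\pi_0-E_1\ge E_1$. Run Algorithm 1 on $\mathcal F$ with $\alpha=1/2$. By (4),
$$\mathrm{err}(\hat h)\le3E_1+32\zeta/\beta\le E .$$

Under symmetric noise of rate $\rho$, the corrupted error of every classifier is $\rho+\beta\,\mathrm{err}$. So the member of $\mathcal F$ with the fewest disagreements on the second sample has clean error at most $E_1+4\zeta/\beta\le E$. This needs no proviso. ∎

### A.6 Proof of Theorem 3(b)

Let $w^*$ attain $\mathrm{OPT}_\alpha$ and satisfy (2). Put $\omega_0=10\,\mathrm{OPT}_\alpha+\varepsilon/d$. We may assume $\omega_0\le1/2$, since otherwise the claim is trivial.

We try all powers of two $\omega\in[\varepsilon/d,1]$ and all rates on an inverse polynomial grid. Each trial is cut off at the polynomial time bound obtained below. It suffices to analyse the trial with $\omega\in[\omega_0,2\omega_0)$ and with the true rates rounded down.

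The trial runs Fact 1 with $r_0=\gamma/4$ and adds every proposal to a list $\mathcal F$. It stops if a computed answer fails to satisfy $g\cdot w<0$.

**Computing an answer.** Given a proposal $w$, let $s=\mathrm{sign}(w\cdot x)$, $c_1=1-\alpha$ and $c_{-1}=\alpha$. Put $Z=c_{-s}(1-sy)/2$, so that $EZ=R_\alpha(w)$.

Let $\bar x=x/|w\cdot x|$. Then $1\le\|\bar x\|\le X$ for a known $X=2^{\mathrm{poly}(d,B)}$. For an invertible matrix $A$, define
$$\varphi=\frac{A\bar x}{\max(1,\|A\bar x\|)},\qquad\Gamma(A)=E[Z\varphi\varphi^\top]+\nu AA^\top,\qquad\nu=\omega\gamma^2/16 .$$
Let $J=d\log_2(12X/(\gamma\omega))$ and $\iota=\omega/(10(J+1))$.

The variable $Z$ is affine in $y$, and $Zy=-Zs$. So we can estimate $\Gamma(A)$ and $E[Zy\varphi]$ to accuracy $\iota$ in norm by substituting (1) for $y$ on polynomially many fresh examples. This requires only that the grid of rates has spacing of order $\iota\beta_0$. By Hoeffding's inequality, all estimates are accurate with probability $1-\delta/2$. Square roots and eigenvectors are computed to polynomially many bits, and their rounding errors are absorbed in $\iota$.

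Start with $A=(\omega/X)I$, for which $\|\Gamma\|\le2\omega$. While the estimate $\hat\Gamma$ has a unit eigenvector $e$ with eigenvalue below $2\omega$, replace $A$ by $FA$, where $F=I+ee^\top$.

Since $F$ shortens no vector,
$$\Gamma(FA)\preceq F\,\Gamma(A)F\preceq F\hat\Gamma F+4\iota I .$$
Hence $\|\Gamma(FA)\|\le\max(8\omega,\|\Gamma(A)\|)+5\iota$. So $\|\Gamma\|\le9\omega$ during the first $J+1$ steps, which forces $\|A\|\le12/\gamma$. Each step doubles $\det A$, so the loop stops within $J$ steps. At that point
$$\omega I\preceq\Gamma(A)\preceq9\omega I. \tag{18}$$
The answer is $g=A^{-1}\hat g$, where $\hat g$ is the estimate of $E[Zy\varphi]$.

**The answer is valid if $R_\alpha(w)\ge10d\omega$.** Taking the trace in (18) gives $E[Z;\|A\bar x\|>1]\le9d\omega$. Hence $E[Z;\|A\bar x\|\le1]\ge\omega$.

Let $f$ be either $w$ or a vector within $\gamma/2$ of $w^*$, and put $f'=A^{-\top}f$. In both cases $|f\cdot\bar x|\ge\gamma\|f\|/4$ on $\mathcal X$. So $E[Z(f'\cdot\varphi)^2]\ge\nu\|f\|^2$. By (18),
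$$2E[Z(f'\cdot\varphi)^2]\ge f'^\top\Gamma f'\ge\omega\|f'\|^2 .$$
Since $\|\varphi\|\le1$, it follows that $E[Z|f'\cdot\varphi|]\ge\omega\|f'\|/2$.

For $f=w$, the variable $Z$ vanishes unless $w$ errs. So $g\cdot w\le(\iota-\omega/2)\|f'\|<0$.

For $f$ within $\gamma/2$ of $w^*$, the classifier $f$ agrees with $w^*$ on $\mathcal X$. Its errors carry $Z$-mass at most $\mathrm{OPT}_\alpha$. So
$$g\cdot f\ge(\omega/2-2\,\mathrm{OPT}_\alpha-\iota)\|f'\|>0 .$$
This holds on the whole ball, so $g\cdot w^*\ge2r_0\|g\|$.

By Fact 1, some proposal $h$ therefore has $R_\alpha(h)<10d\omega\le E_1:=200(d\,\mathrm{OPT}_\alpha+\varepsilon)$.

**Selection.** Run Algorithm 1 on $\mathcal F$ with $\zeta=\beta_0\varepsilon/8$ and a fresh sample. Polynomially many examples make that sample $\zeta$-accurate with probability $1-\delta/2$.

Choose the constant in the theorem so that $E_\alpha\ge5E_1$. The proviso gives $\mathrm{err}(h)\le E_1/\min(\alpha,1-\alpha)\le\pi_0/5$. Hence
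$$T(h)\ge4\pi_0/5\ge\max\{\mathrm{err}(h),8\zeta/\beta\}.$$
By (4), $R_\alpha(\hat h)\le3E_1+2\varepsilon\le E_\alpha$. ∎
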